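# Tight Query Complexity Bounds for Distributionally Robust Optimization over Symmetric Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) trains a model against the worst reweighting of $N$ examples in a given uncertainty set. For convex Lipschitz losses, its query complexity is known at the two extremes, the average loss and the maximal loss. Between them, the existing bounds do not match even for conditional value at risk (CVaR) and $\chi^2$ balls. We determine the complexity for every permutation-invariant uncertainty set, up to logarithmic factors and a constant factor in the accuracy $\epsilon$. It depends on the set only through the largest mass that the set can place on $k$ examples, as a function of $k$. For CVaR at level $\alpha$, and for the $\chi^2$ ball of radius $1/\alpha-1$, it is
$$\tilde\Theta\Big(\min\Big\{\frac{N}{\epsilon^{2/3}},\ \frac{\sqrt{N/\alpha}}{\epsilon},\ \frac1{\alpha\epsilon^2}\Big\}+\frac1{\epsilon^2}\Big).$$
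Our main algorithm keeps a lower model of each loss and corrects one model per query. The matching lower bound hides many short chains among the examples. We also obtain tight bounds for weakly smooth losses.

## 1 Introduction

A model with small average training loss may still perform poorly on rare subpopulations or under distribution shift. DRO addresses this by minimizing the largest expected loss over a set of reweightings of the data. The most common sets treat all examples alike. They include CVaR, all $f$-divergence balls around the empirical distribution, and all spectral risk measures.

We ask how many loss and gradient evaluations this robustness costs. Two kinds of answer are available.

- Levy, Carmon, Duchi and Sidford [10] give bounds that depend on the size of the set and not on $N$. They obtain $\tilde O(\alpha^{-1}\epsilon^{-2})$ for CVaR at level $\alpha$, and $\tilde O((1+\rho)\epsilon^{-3})$ for the $\chi^2$ ball of radius $\rho$.
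- Carmon and Hausler [3] give a bound that depends on $N$ and not on the set. They obtain $\tilde O(N\epsilon^{-2/3}+\epsilon^{-2})$ for every $f$-divergence ball, which is optimal when the ball is the whole simplex [6].

These results leave open the complexity for a given set and a given sample size. We settle this question for all symmetric sets. Our contributions are as follows.

- We define an explicit quantity $P(\epsilon)$, the number of data passes that a set requires, and prove that the query complexity is essentially $NP(\epsilon)+\epsilon^{-2}$. This holds for every $N$, including the case in which less than one pass suffices.
- For CVaR with $\epsilon^{-2/3}\ll\alpha N\ll\epsilon^{-2}$, we identify a third regime with optimal rate $\sqrt{N/\alpha}/\epsilon+\epsilon^{-2}$. For $\chi^2$ balls, we improve $\epsilon^{-3}$ to the optimal $\epsilon^{-2}$.
- We extend the characterization to losses with $1/\epsilon$-Lipschitz gradients. There the additive $\epsilon^{-2}$ disappears.

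## 2 Background and Related Work

We first fix the problem and the oracle model.

**Definition 1.** A *symmetric DRO problem* consists of:

- the Euclidean unit ball $X\subset\mathbb R^d$;
- unknown convex 1-Lipschitz losses $f_1,\dots,f_N:X\to[0,1]$, where $N\ge2$;
- a known nonempty compact convex set $U$ of probability vectors in $\mathbb R^N$, invariant under permutations of the coordinates.

The objective is $F(x)=\max_{y\in U}\langle y,f(x)\rangle$. A query $(i,x)\in[N]\times X$ returns $f_i(x)$ and a subgradient $\nabla f_i(x)$ of norm at most 1.

Let $Q(U,\epsilon)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-minimizer of $F$ with probability at least $2/3$, in every dimension and on every instance. Computation between queries is not counted. Throughout, the target accuracy satisfies $\epsilon\le1/256$, and $\tilde O$ hides a fixed power of $\log(N/\epsilon)$.

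The *profile* of $U$ is
$$\varphi(k)=\max_{y\in U}\,(y_1+\dots+y_k).$$
It is nondecreasing and satisfies $k/N\le\varphi(k)\le1$. For $0<\epsilon\le1$, write $z_k=\varphi(k)/\epsilon$ and define
$$P(\epsilon)=\max_{k\in[N]:\ z_k\ge1}\ \min\Big\{z_k^{2/3},\ \frac{z_k}{\sqrt k},\ \frac{z_k^2}{k}\Big\}.\tag{1}$$
This quantity is nonincreasing in $\epsilon$.

**Spectral representation.** Let $u^\downarrow$ be the decreasing rearrangement of $u$, and let $U^\downarrow$ be the convex set of nonincreasing vectors in $U$. By symmetry,
$$F(x)=\max_{y\in U^\downarrow}\langle y,f(x)^\downarrow\rangle=\max_{y\in U^\downarrow}\sum_{j=1}^N(y_j-y_{j+1})\,\mathrm{Top}_j(f(x)).\tag{2}$$
Here $\mathrm{Top}_j$ is the sum of the $j$ largest entries, and $y_j=0$ for $j>N$. This is the finite form of Kusuoka's representation [9].

**Ball acceleration.** A convex function can be minimized through $\tilde O(r^{-2/3})$ subproblems on balls of radius $r$ [5]. The applications to Lipschitz losses in [3, 6] take $r\approx\epsilon$, so that the smoothed worst-case weights change by only a constant factor within a ball. To use fewer passes we need larger balls, in which this stability fails. Our outer loop is the accelerated scheme of [7], with the momentum damping of [4].

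**Incremental methods.** Updating the lower model of one summand at a time is the principle behind SDCA [15] and MISO [11]. We extend it to objectives that couple the losses through their ranks, and we smooth the ranks with the exponential perturbations of Kalai and Vempala [8]. When less than one pass is available, we use multilevel Monte Carlo [1], which [10] applied to DRO. Primal-dual variance reduction has been developed for penalized DRO [12], with guarantees in terms of the regularization strengths.

## 3 Lower Models for Symmetric DRO

A query reveals one loss, while the worst-case weights depend on all of them. We therefore need a surrogate objective in which model errors can be detected one coordinate at a time.

Put $L=\lfloor\log_2N\rfloor+1$ and $\delta=\epsilon/336$. Choose $A=\tilde O(1/\epsilon)$ such that
$$A\ge\frac4\epsilon,\qquad \frac{3+\ln A}{A}\le\delta,\qquad\frac{2L(1+\ln N)+8}{A}\le\frac\epsilon2.\tag{3}$$
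Set
$$K=\max\{1,P(\epsilon)\},\qquad\theta=\frac1{2\epsilon AK},\qquad r=\theta^{3/2}.$$

We cut each $y\in U^\downarrow$ into $L$ rows and add a small floor:
$$\sigma_{l,j}=y_{\max\{j,2^l\}}-y_{2^{l+1}}+\frac1{NA},\qquad 0\le l<L,\quad 1\le j\le\min\{N,2^{l+1}-1\}.\tag{4}$$
Let $\Sigma$ be the compact convex set of these arrays, which we call *spectra*. Each row is positive and nonincreasing.

Each row is smoothed at its own scale $\tau_l=1/(A\varphi(2^l))$. Let $\xi\in\mathbb R^N$ have independent standard exponential entries, and define
$$o_{l,j}(u)=\mathbb E\big[(u+\tau_l\xi)^\downarrow_j\big],\qquad S_\sigma(u)=\sum_{l,j}\sigma_{l,j}\,o_{l,j}(u),\qquad \mathcal L(x,\sigma)=S_\sigma(f(x)).$$

**Lemma 1.** *Each $S_\sigma$ is convex, nondecreasing and differentiable, and $\|\nabla S_\sigma\|_1\le2$. Every $\epsilon/2$-minimizer of $\max_{\sigma\in\Sigma}\mathcal L(\cdot,\sigma)$ is an $\epsilon$-minimizer of $F$.*

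*Moreover, let $u\in\mathbb R^N$, $h\in[0,2r]^N$ and $\lambda\ge1/(2A\theta^2)$. Put*
$$p=\nabla S_\sigma(u),\qquad p^i=\nabla S_\sigma(u+h_ie_i),\qquad\gamma_i=S_\sigma(u+h_ie_i)-S_\sigma(u).$$
*Then*
$$S_\sigma(u+h)-S_\sigma(u)\le\sum_i\gamma_i,\qquad\sum_{j\ne i}|p^i_j-p_j|=p^i_i-p_i,\qquad p_i^i\le e\,p_i+\sqrt{2L\lambda\gamma_i}.\tag{5}$$

**Single-coordinate property.** Think of $u$ as the predicted losses and of $h\ge0$ as the prediction errors. The first relation in (5) says that single corrections account for the whole error. The second says that a correction disturbs the other weights only as much as it raises its own. The third says that a weight grows by more than a constant factor only when its correction is valuable. Together they justify sampling $i$ in proportion to $p_i+1/N$.

The lemma concerns a fixed spectrum. To allow a maximum over spectra, call a nonempty compact convex set $\Sigma'\subseteq\Sigma$ *$\Lambda$-narrow* if $\sigma'\le\Lambda\sigma$ entrywise for all $\sigma,\sigma'\in\Sigma'$. Given such a set and a linear function $b$, write
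$$\Psi(u)=\max_{\sigma\in\Sigma'}\{S_\sigma(u)+b(\sigma)\},\qquad H(x)=\Psi(f(x)).$$
Algorithm 1 solves a local proximal problem for $H$.

---

**Algorithm 1: Local step with lower models**

**Require:** $\Sigma'$, $b$, a center $c\in X$, a compact convex $B\subseteq X$ that contains $c$ and lies within distance $r$ of it, $\lambda\ge1/(2A\theta^2)$, and integers $t_0,n$.

1. Query every loss at $c$. Let $M_i$ be the resulting affine minorant of $f_i$.
2. Draw $t^*$ uniformly from $\{t_0,\dots,t_0+n-1\}$.
3. For $t=0,\dots,t^*$:
   - Compute a saddle point $(x,\sigma)$ of $S_\sigma(M(x))+b(\sigma)+\frac\lambda2\|x-c\|^2$ on $B\times\Sigma'$.
   - If $t<t^*$, put $p=\nabla S_\sigma(M(x))$ and draw $i$ with probability $q_i\propto p_i+1/N$. Query $(i,x)$, and replace $M_i$ by its maximum with the new affine minorant.
4. Query every loss at $x$. If $H(x)-\Psi(M(x))\le\zeta:=\lambda r^2/4$, return $(x,\sigma,M)$. Otherwise restart.

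---

**Lemma 2.** *Suppose $\Sigma'$ is $\Lambda$-narrow. For suitable $t_0$ and $n$, Algorithm 1 makes $\tilde O(\Lambda N+\Lambda^2/(\lambda\zeta))$ queries in expectation.*

Accelerating the local step gives a solver for narrow sets. Let $\mathcal D(\sigma)=\min_{x\in X}\mathcal L(x,\sigma)$, which is concave in $\sigma$.

**Lemma 3.** *Suppose $\Sigma'$ is $\Lambda$-narrow. With $\tilde O(\Lambda NK+\Lambda^2\epsilon^{-2})$ expected queries, one can compute $x\in X$, $\sigma\in\Sigma'$ and $V=H(x)$ such that, with probability one,*
$$\max_{\Sigma'}(\mathcal D+b)\le V\le\mathcal D(\sigma)+b(\sigma)+\delta.$$

## 4 Query Complexity Bounds

We first remove the narrowness assumption.

**Theorem 1 (Upper bound – Many passes).** *There is an algorithm that returns an $\epsilon$-minimizer of $F$ with probability one and makes $\tilde O(N+NP(\epsilon)+\epsilon^{-2})$ queries in expectation.*

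Since $P(\epsilon)\le\epsilon^{-2/3}$, this recovers the rate of [3] and extends it to all symmetric sets. For smaller sets it is polynomially better. For example, take CVaR with $N=\epsilon^{-3}$ and $\alpha=\epsilon^{5/3}$. Both [3] and [10] give $\epsilon^{-11/3}$, and Theorem 1 gives $\epsilon^{-10/3}$. The theorem does not use the bound on the loss values.

When $P<1$, one pass is already too expensive, and we use a different algorithm.

**Theorem 2 (Upper bound – Less than one pass).** *If $P(\epsilon/2)<1$, then $Q(U,\epsilon)=\tilde O(NP(\epsilon/2))$.*

For $\chi^2$ balls this gives $\tilde O((1+\rho)\epsilon^{-2})$, which improves on [10] by a factor of $1/\epsilon$. Our logarithmic factors depend on $N$, whereas theirs do not.

**Theorem 3 (Lower bound).** *For every symmetric $U$, $Q(U,\epsilon)=\Omega(NP(256\epsilon)+\epsilon^{-2})$.*

The earlier lower bounds cover the maximal loss [6] and CVaR with an unlimited population [10]. Our construction combines the hidden chain of [6] with parallel independent chains, which Woodworth and Srebro [16] used for averages.

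The three theorems give our main result.

**Theorem 4 (Characterization).** *For every $N\ge2$, every symmetric $U$ and every $\epsilon\le1/256$,*
$$\Omega\big(NP(256\epsilon)+\epsilon^{-2}\big)\ \le\ Q(U,\epsilon)\ \le\ \tilde O\big(NP(\epsilon/2)+\epsilon^{-2}\big).$$

The upper bound is Theorem 2 when $P(\epsilon/2)<1$. Otherwise it follows from Theorem 1 and Markov's inequality.

**Proof highlights.** The first two terms of (1) correspond to two ways of handling a row of the spectrum.

- If $z_{2^l}^{2/3}\le K$, the row can be smoothed at the scale of the ball. Correcting a model then changes its weight by at most a constant factor.
- If $z_{2^l}/2^{l/2}\le K$, the entries of the row are small enough for uniform sampling to handle new large weights.

The remaining obstacle is that the worst spectrum can put weight on ranks that the current spectrum nearly ignores. We overcome it by finding one nearly optimal spectrum that dominates all nearly optimal spectra, up to logarithmic factors. Monotonicity makes this possible. Each row is determined up to a factor of two by logarithmically many breakpoints, and binary search locates each of them. A small linear bonus then turns this dual information into a primal point that is good against every spectrum.

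## 5 Extension

Carmon and Hausler [3] also study *weakly smooth* losses, and obtain $\tilde O(N\epsilon^{-2/3}+\sqrt N/\epsilon)$ for $f$-divergence balls. Our algorithms are optimal in this setting as well.

**Theorem 5 (Weakly smooth losses).** *Let $N\ge\epsilon^{-2/3}$. Restrict Definition 1 to losses that are convex on $\mathbb R^d$ and have $1/\epsilon$-Lipschitz gradients, which the oracle returns. Then the query complexity is $\Omega(NP(256\epsilon))$ and $\tilde O(NP(\epsilon/2))$.*

## 6 Examples

In each row of the table, $Q(U,\epsilon)$ equals $\epsilon^{-2}$ plus the last column, up to logarithmic factors.

| Uncertainty set | Parameters | Set-dependent term |
|---|---|---|
| CVaR: $y_i\le1/(\alpha N)$ | $1/N\le\alpha\le1$ | $\min\{N\epsilon^{-2/3},\ \sqrt{N/\alpha}\,\epsilon^{-1},\ \alpha^{-1}\epsilon^{-2}\}$ |
| $\chi^2$ ball: $N\sum_i y_i^2\le1+\rho$ | $0\le\rho\le N-1$ | the same, with $\alpha=1/(1+\rho)$ |
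| Total variation ball of radius $\mu$ | $256\epsilon\le\mu\le1$ | $N(\mu/\epsilon)^{2/3}$ |
| Spectral risk with $\varphi(k)=(k/N)^\omega$ | fixed $0<\omega<1/2$ | $\min\{N^{\frac{3-4\omega}{3-2\omega}}\epsilon^{-\frac2{3-2\omega}},\ \epsilon^{-1/\omega}\}$ |

**CVaR and $\chi^2$.** For both sets, $\varphi(k)\le\min\{1,\sqrt{k/(\alpha N)}\}$ and $\varphi(\lceil\alpha N\rceil)=1$. Substituting these two facts in (1) gives the upper and lower estimates.

**Total variation.** Here $\varphi(k)=\min\{1,\mu+k/N\}$. The indices $k>\mu N$ contribute $O(\epsilon^{-2})$ to $NP$. The others contribute $O(N(\mu/\epsilon)^{2/3})$, and $k=1$ contributes at least this order. For $\mu\le\epsilon/4$, the same calculation gives $Q=\tilde O(\epsilon^{-2})$. Thus the true complexity can change by an unbounded factor when $\epsilon$ changes by a constant. This is why Theorem 4 rescales the accuracy.

**Power spectrum.** The first term of (1) increases with $k$ and the other two decrease.

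- If $\epsilon N^\omega\le1$, the first two terms cross at $k^*=(\epsilon N^\omega)^{-2/(3-2\omega)}$, with common value $k^*$. When $k^*\le N$ this gives $P\asymp k^*$. When $k^*>N$, both $NP$ and $Nk^*$ are at most $\epsilon^{-2}$.
- If $\epsilon N^\omega>1$, the smallest admissible index $k\asymp N\epsilon^{1/\omega}$ is optimal up to constants, and $NP\asymp\epsilon^{-1/\omega}$.

## 7 Conclusion

The profile $\varphi$ determines the query complexity of convex Lipschitz DRO for every symmetric uncertainty set, and it does the same for weakly smooth losses. Our results count queries only. Algorithm 1 solves an explicit convex program between queries, and we have not optimized the logarithmic factors. Three problems remain open: attaining these rates with $\tilde O(d)$ work per query, treating losses with smoothness constant far below $1/\epsilon$, and characterizing general sets without symmetry.

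## A Proofs

### A.1 Proof of Lemma 1

**Approximation.** Write $\varphi_l=\varphi(2^l)$. Without the floor, the rows in (4), padded with zeros, sum to $y$ by telescoping. Row $l$ then has entries at most $y_{2^l}\le\varphi_l/2^l$, and mass at most $2\varphi_l$.

The array has at most $4N$ entries, and $\varphi_l/2^l\ge1/N$. With the floor we therefore have
$$\frac1{NA}\le\sigma_{l,j}\le\frac{2\varphi_l}{2^l},\qquad\sum_{l,j}\sigma_{l,j}\le1+\frac4A\le2.\tag{6}$$

The floor adds to $\mathcal L$ a function of $x$ that does not depend on $\sigma$ and varies by at most $8/A$ on $X$. Since $\mathbb E\max_i\xi_i\le1+\ln N$, the rest of $\mathcal L$ exceeds $\langle y,f(x)^\downarrow\rangle$ by an amount between $0$ and
$$\sum_l2\varphi_l\tau_l(1+\ln N)=\frac{2L(1+\ln N)}{A}.$$
The claim about minimizers now follows from (2) and (3).

**One row.** Let $S^l=\sum_j\sigma_{l,j}o_{l,j}$. The padded row is nonnegative and nonincreasing, so its inner product with $u^\downarrow$ is a maximum of nondecreasing linear functions of $u$. Thus $S^l$ is convex and nondecreasing.

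Ties in $u+\tau_l\xi$ have probability zero. Hence $S^l$ is differentiable, with
$$\partial_iS^l(u)=\mathbb E\big[\sigma_{l,\operatorname{rank}(i)}\big],$$
where $\operatorname{rank}(i)$ is the position of coordinate $i$ in the decreasing order of $u+\tau_l\xi$. The partial derivatives sum to the mass of the row, so $\|\nabla S_\sigma\|_1$ is a constant, at most 2.

Raising $u_j$ can only lower $\partial_iS^l$ for $i\ne j$. Raising the coordinates one at a time therefore gives the first relation in (5). The second follows from the same fact and the constancy of $\|\nabla S_\sigma\|_1$.

For $g\ge0$ and $s\ge0$, the exponential density gives $\mathbb Eg(\xi_i+s)\le e^s\,\mathbb Eg(\xi_i)$. Consequently,
$$\partial_iS^l(u+te_i)\le e^{t/\tau_l}\,\partial_iS^l(u)\qquad(t\ge0).\tag{7}$$

**Two kinds of rows.** Every $k\in[N]$ satisfies
$$\min\{z_k^{2/3},\,z_k/\sqrt k\}\le K.\tag{8}$$
Indeed, if the left side exceeds 1, then $z_k>1$ and $z_k^2/k\ge z_k/\sqrt k$, so it is at most $P(\epsilon)$.

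Take $k=2^l$. If $z_k^{2/3}\le K$, then
$$2r\le\frac1{\epsilon AK^{3/2}}\le\frac1{A\varphi_l}=\tau_l.$$
If $z_k/\sqrt k\le K$, then
$$\lambda\tau_l\ge\frac{2\epsilon^2K^2}{\varphi_l}\ge\frac{2\varphi_l}{2^l}.$$
By (6), every row therefore has $\tau_l\ge2r$ or has all its entries at most $\lambda\tau_l$.

Fix $i$. Let $\pi_l=\partial_iS^l(u+h_ie_i)$, and let $\gamma_i^l\ge0$ be the contribution of row $l$ to $\gamma_i$. By (7), the rows with $h_i\le\tau_l$ contribute at most $e\,p_i$ to $p_i^i$.

For any other row we have $\tau_l<h_i\le2r$, and so $\pi_l\le\lambda\tau_l$. By (7) again,
$$\gamma_i^l\ge\int_0^{\tau_l}\partial_iS^l\big(u+(h_i-t)e_i\big)\,dt\ge\int_0^{\tau_l}\pi_le^{-t/\tau_l}\,dt\ge\frac{\pi_l\tau_l}2.$$
Thus $\pi_l^2\le2\lambda\gamma_i^l$. By Cauchy–Schwarz, these rows contribute at most $\sqrt{2L\lambda\gamma_i}$ to $p_i^i$. ∎

### A.2 Proof of Lemma 2

Consider one step, with saddle point $(x,\sigma)$ and saddle value $D$. Put
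$$u=M(x),\qquad h=f(x)-u,\qquad\Gamma=\Psi(u+h)-\Psi(u).$$
Each $M_i$ lies between $f_i$ and its affine minorant at $c$. Hence $h\in[0,2r]^N$ and $0\le\Gamma\le4r$. We use the notation of Lemma 1.

**The gap.** Let $\sigma^+$ attain the maximum in $\Psi(u+h)$. Each $o_{l,j}$ is nondecreasing, and $\sigma^+\le\Lambda\sigma$. Therefore
$$\Gamma\le S_{\sigma^+}(u+h)-S_{\sigma^+}(u)\le\Lambda\big(S_\sigma(u+h)-S_\sigma(u)\big)\le\Lambda\sum_i\gamma_i.\tag{9}$$

**One query.** By the optimality of $x$, there are $g_j\in\partial M_j(x)$ of norm at most 1 such that $g=\sum_jp_jg_j$ satisfies
$$\langle g+\lambda(x-c),\,x'-x\rangle\ge0\qquad(x'\in B).\tag{10}$$

Let $M^+$ and $D^+$ be the models and the saddle value after querying $i$. Put
$$g^+=\sum_{j\ne i}p^i_jg_j+p_i^i\nabla f_i(x).$$
This is a subgradient of $S_\sigma\circ M^+$ at $x$. Since also $M^+\ge M$, both affine functions
$$S_\sigma(u)+\langle g,x'-x\rangle\qquad\text{and}\qquad S_\sigma(u)+\gamma_i+\langle g^+,x'-x\rangle$$
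lie below $S_\sigma(M^+(x'))$.

Average them with weights $1-s$ and $s$, add $b(\sigma)+\frac\lambda2\|x'-c\|^2$, and apply (10). For every $s\in[0,1]$ this gives
$$D^+-D\ge s\gamma_i+\min_{x'}\Big\{s\langle g^+-g,x'-x\rangle+\frac\lambda2\|x'-x\|^2\Big\}\ge s\gamma_i-\frac{s^2}{2\lambda}\|g^+-g\|^2.\tag{11}$$

By the second relation in (5),
$$\|g^+-g\|\le2(p_i^i-p_i)+p_i\|\nabla f_i(x)-g_i\|\le2p_i^i.\tag{12}$$
By the third, $\|g^+-g\|^2\le60p_i^2+16L\lambda\gamma_i$.

**Expected progress.** Since $\|p\|_1\le2$, we have $q_i\ge(p_i+1/N)/3$. Set
$$a=\min\Big\{\frac1{48LN},\ \frac{\lambda\zeta}{2880\Lambda}\Big\},\qquad n=\Big\lceil\frac{2\Lambda}a\Big\rceil.$$
Apply (11) with $s=a/q_i\le1/(16L)$. Using $\sum_ip_i^2/q_i\le6$ and (9), we get
$$\mathbb E[D^+-D]\ge\frac a2\sum_i\gamma_i-\frac{180a^2}\lambda\ge\frac a{2\Lambda}\Big(\Gamma-\frac\zeta8\Big).$$
Since $D^+\ge D$ always, the expected progress is at least $(\Gamma-\zeta/8)/n$.

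**Termination.** Let $R_t=\min_B\{H+\frac\lambda2\|\cdot-c\|^2\}-D_t$. Then $0\le R_t\le\Gamma_t\le4r$, and
$$\mathbb ER_{t+1}\le\mathbb ER_t-\frac{\mathbb E\Gamma_t-\zeta/8}n.\tag{13}$$
It follows that $\mathbb ER_t\le\zeta/8+4re^{-t/n}$. This is at most $\zeta/4$ at $t_0=\lceil n\ln(1+32r/\zeta)\rceil$.

Summing (13) over the next $n$ steps gives $\mathbb E\Gamma_{t^*}\le3\zeta/8$. Each attempt therefore succeeds with probability at least $1/2$, and it makes at most $2N+t_0+n$ queries. Finally, $r/\zeta=4/(\lambda r)\le8A$, so $t_0=\tilde O(n)$. ∎

### A.3 Proof of Lemma 3

Write $\mathcal L_b(x,\sigma)=\mathcal L(x,\sigma)+b(\sigma)$. It is convex and 2-Lipschitz in $x$, and linear in $\sigma$.

Start with $x_0=v_0=0$ and $W_0=1$. Use one pass to find a $\sigma_0$ that attains $H(0)$. While $W_t<A$, do the following.

1. Put $\bar W=W_t/(1-\theta)\le2A$, $\lambda=1/(\bar W\theta^2)$, $c=(1-\theta)x_t+\theta v_t$ and $X_t=(1-\theta)x_t+\theta X$.
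2. Run Algorithm 1 on $B=\{x\in X_t:\|x-c\|\le r\}$. Denote its output by $(x,\sigma_{t+1},M)$.
3. Find $\beta\in(0,1]$ such that $x$ minimizes $S_{\sigma_{t+1}}(M(\cdot))+\frac\lambda{2\beta}\|\cdot-c\|^2$ over $X_t$, with $\beta=1$ unless $\|x-c\|=r$. Such a $\beta$ exists by Lagrange duality, because $c\in X_t$ satisfies the ball constraint strictly.
4. Define $v_{t+1}\in X$ by $x=(1-\theta)x_t+\theta v_{t+1}$, and set
$$W_{t+1}=(1-\beta)W_t+\beta\bar W,\qquad x_{t+1}=\frac{(1-\beta)W_tx_t+\beta\bar Wx}{W_{t+1}}.$$

**One iteration.** Fix $w\in X$, and compare $x$ with $(1-\theta)x_t+\theta w$ in step 3. Strong convexity, the bound $M\le f$ and the convexity of $\mathcal L_b$ give
$$H(x)-\zeta\le(1-\theta)H(x_t)+\theta\mathcal L_b(w,\sigma_{t+1})+\frac{\lambda\theta^2}{2\beta}\big(\|w-v_t\|^2-\|w-v_{t+1}\|^2-\|v_{t+1}-v_t\|^2\big).\tag{14}$$

With $W_{-1}=0$, define
$$E_t(w)=W_tH(x_t)-\sum_{s=0}^t(W_s-W_{s-1})\mathcal L_b(w,\sigma_s)+\tfrac12\|w-v_t\|^2.$$
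Then $E_0(w)\le5/2$. We have $W_{t+1}-W_t=\beta\theta\bar W$ and $\bar W\zeta=\theta/4$. Also, $\|v_{t+1}-v_t\|^2=\theta$ whenever $\beta<1$.

Multiply (14) by $\beta\bar W$, add $(1-\beta)W_tH(x_t)$ to both sides, and use the convexity of $H$. This gives
$$E_{t+1}(w)\le E_t(w)+\frac\theta4-\frac\theta2\,\mathbb I\{\beta<1\}.\tag{15}$$

**Number of iterations.** An iteration with $\beta=1$ multiplies $W_t$ by at least $e^\theta$, and $W_t$ never decreases. So there are $n_1\le1+\theta^{-1}\ln A$ such iterations. If $w$ minimizes $H$, then $E_t(w)\ge0$. By (15), there are at most $n_1+10/\theta$ other iterations.

**Accuracy.** At termination, let $\sigma=W_t^{-1}\sum_s(W_s-W_{s-1})\sigma_s\in\Sigma'$. For every $w\in X$,
$$H(x_t)-\mathcal L_b(w,\sigma)\le\frac{5/2+\theta n_1/4}{A}\le\frac{3+\ln A}A\le\delta.$$
One more pass computes $V=H(x_t)$. This proves the upper bound on $V$, and the lower bound is weak duality.

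**Cost.** We have $\lambda\zeta=\lambda^2\theta^3/4\ge1/(16A^2\theta)$. By Lemma 2, the $\tilde O(1/\theta)$ iterations make
$$\tilde O(\Lambda N/\theta+\Lambda^2A^2)=\tilde O(\Lambda NK+\Lambda^2\epsilon^{-2})$$
queries in expectation. ∎

### A.4 Proof of Theorem 1

Let $\sigma^*$ maximize $\mathcal D$ on $\Sigma$. By the minimax theorem,
$$\mathcal D^*:=\mathcal D(\sigma^*)=\min_{x\in X}\max_{\sigma\in\Sigma}\mathcal L(x,\sigma).$$
The sets $\Sigma(\Delta)=\{\sigma\in\Sigma:\mathcal D(\sigma)\ge\mathcal D^*-\Delta\}$ are convex.

A *height* is a power of two in $[1/(2NA),2]$. By (6), every entry of a spectrum lies in $[\eta,2\eta)$ for some height $\eta$. Let $J=O(L\log(NA))$ be the number of pairs $(l,\eta)$ of a row and a height.

Call $\bar\sigma$ a *$\Delta$-envelope* if
$$\bar\sigma\in\Sigma(3\Delta)\qquad\text{and}\qquad\sigma\le4J\bar\sigma\quad\text{for all }\sigma\in\Sigma(\Delta).$$

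A *witness* for $(l,\eta)$ is a spectrum $\sigma'\in\Sigma(3\Delta)$ such that $\sigma'_{l,j}\ge\eta/2$ whenever some $\sigma\in\Sigma(\Delta)$ has $\sigma_{l,j}\ge\eta$. If we have one witness for each of the $J$ pairs, their average is a $\Delta$-envelope.

**An initial envelope.** One pass reveals $\mathcal D_0(\sigma)=\mathcal L(0,\sigma)$, and $\mathcal D\le\mathcal D_0\le\mathcal D+2$. The known set $\Sigma_0=\{\sigma\in\Sigma:\mathcal D_0(\sigma)\ge\max_\Sigma\mathcal D_0-4\}$ therefore satisfies
$$\Sigma(2)\subseteq\Sigma_0\subseteq\Sigma(6).$$
For each $(l,\eta)$, choose an element of $\Sigma_0$ whose row $l$ has the most entries that are at least $\eta$. Since rows are nonincreasing, it is a witness for $\Delta=2$. This gives a 2-envelope.

**Halving.** Suppose that $\bar\sigma$ is a $2\Delta$-envelope and $\Delta\ge12\delta$. The set
$$\Sigma'=\{\sigma\in\Sigma:\ \bar\sigma/6\le\sigma\le4J\bar\sigma\}$$
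is $24J$-narrow. For every $\sigma\in\Sigma(\Delta)$,
$$\sigma^\circ:=\tfrac56\sigma+\tfrac16\bar\sigma\in\Sigma'\qquad\text{and}\qquad\mathcal D(\sigma^\circ)\ge\mathcal D^*-\tfrac{11}6\Delta.\tag{16}$$
For $\sigma=\sigma^*$, the last bound improves to $\mathcal D^*-\Delta$. Applying Lemma 3 to $\Sigma'$ with $b=0$ therefore gives a value $V\in[\mathcal D^*-\Delta,\mathcal D^*+\delta]$ and a spectrum in $\Sigma(\Delta+\delta)$.

Fix $(l,\eta)$. To test an index $j$, apply Lemma 3, with $b=0$, to $\{\sigma\in\Sigma':\sigma_{l,j}\ge\eta/2\}$. Accept $j$ if this set is nonempty and the returned value is at least $V-\frac{11}6\Delta-\delta$. The test has two properties.

- If some $\sigma\in\Sigma(\Delta)$ has $\sigma_{l,j}\ge\eta$, then $j$ is accepted, by (16).
- If $j$ is accepted, the returned spectrum has $\mathcal D$-value at least $\mathcal D^*-\frac{17}6\Delta-2\delta\ge\mathcal D^*-3\Delta$.

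Regard $j=0$ as accepted, with the spectrum obtained from $\Sigma'$. Regard the index just beyond the end of the row as rejected. Bisection finds an accepted $j$ with $j+1$ rejected, using $O(\log N)$ tests. This does not require the test to be monotone.

By the first property and the monotonicity of rows, no spectrum in $\Sigma(\Delta)$ has an entry at least $\eta$ beyond position $j$ of row $l$. The spectrum associated with $j$ is therefore a witness. Doing this for all pairs gives a $\Delta$-envelope.

We repeat until we hold a $\Delta$-envelope $\bar\sigma$ with $12\delta=\epsilon/28<\Delta\le\epsilon/14$.

**The bonus.** For each pair $(l,\eta)$, mark the first entry in row $l$ of $\bar\sigma$ that lies in $[\eta,2\eta)$, if there is one. Define
$$b(\sigma)=\frac\Delta{4J^2}\sum_{(l,j)\text{ marked}}\frac{\sigma_{l,j}}{\bar\sigma_{l,j}}.$$
Then $b\ge0$ on $\Sigma$, and $b\le\Delta$ on $\Sigma(\Delta)$. Every position $(l,j)$ has a marked position $(l,j')$ with $j'\le j$ and $\bar\sigma_{l,j'}\le2\bar\sigma_{l,j}$. Since $\sigma_{l,j}\le\sigma_{l,j'}$,
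$$\sigma\le\frac{8J^2\,b(\sigma)}\Delta\,\bar\sigma\qquad(\sigma\in\Sigma).\tag{17}$$

Suppose $\mathcal D^*-\mathcal D(\sigma)=\Delta'>\Delta$. The mixture of $\sigma$ and $\sigma^*$ with weight $\Delta/\Delta'$ on $\sigma$ lies in $\Sigma(\Delta)$. Hence $b(\sigma)\le\Delta'$. It follows that
$$\mathcal D+b\le\mathcal D^*+\Delta\quad\text{on }\Sigma.\tag{18}$$

**The output.** Apply Lemma 3 with this $b$ to the set
$$\Sigma''=\big\{\tfrac12(\bar\sigma+\sigma):\ \sigma\in\Sigma,\ b(\sigma)\le7\Delta\big\}.$$
It is $57J^2$-narrow by (17). By (18), the returned point $x$ satisfies $\mathcal L_b(x,\cdot)\le\mathcal D^*+2\Delta$ on $\Sigma''$. Since $\mathcal L_b(x,\bar\sigma)\ge\mathcal D^*-3\Delta$, linearity gives
$$\mathcal L(x,\sigma)+b(\sigma)\le\mathcal D^*+7\Delta\qquad\text{whenever }\sigma\in\Sigma\text{ and }b(\sigma)\le7\Delta.\tag{19}$$

Now suppose $b(\sigma)>7\Delta$. As $b(\sigma^*)\le\Delta$, some strict convex combination $\sigma'$ of $\sigma$ and $\sigma^*$ has $b(\sigma')=7\Delta$. By (19), $\mathcal L(x,\sigma')\le\mathcal D^*$. Since $\mathcal L(x,\sigma^*)\ge\mathcal D^*$, linearity gives $\mathcal L(x,\sigma)\le\mathcal D^*$.

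Thus $\max_\Sigma\mathcal L(x,\cdot)\le\mathcal D^*+7\Delta\le\mathcal D^*+\epsilon/2$. By Lemma 1, $x$ is an $\epsilon$-minimizer of $F$.

We used Lemma 3 a total of $O(J\log N\log(1/\epsilon))$ times, always with $\Lambda\le57J^2$. The expected number of queries is $\tilde O(NK+\epsilon^{-2})$. ∎

### A.5 Proof of Theorem 2

Write $P=P(\epsilon/2)<1$. Let $k_0$ be the least $k$ with $\varphi(k)\ge\epsilon/2$. For $k\ge k_0$, the first term in (1), evaluated at accuracy $\epsilon/2$, is at least 1. The minimum is below 1, so it must be the third term. Hence
$$\frac{\varphi(k)}{\sqrt k}\le\frac{\epsilon\sqrt P}2\qquad(k\ge k_0).\tag{20}$$

**A saddle problem.** Delete the terms $j<k_0$ from (2). Their sum lies in $[0,\epsilon/2]$, because
$$\sum_{j<k_0}j(y_j-y_{j+1})\le\sum_{j<k_0}y_j<\epsilon/2.$$
It therefore suffices to find an $\epsilon/2$-minimizer of
$$\max_{w\in\mathcal W}\ \sum_{j\ge k_0}w_j\frac{\mathrm{Top}_j(f(x))}{\sqrt j},\qquad\mathcal W=\Big\{\big(\sqrt j\,(y_j-y_{j+1})\big)_{j=k_0}^N:\ y\in U^\downarrow\Big\}.\tag{21}$$
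The set $\mathcal W$ is compact, convex and nonnegative. By (20), the coordinates in a block $[k,2k)$ with $k\ge k_0$ sum to at most $\sqrt{2k}\,y_k\le\epsilon\sqrt P$. Thus $\|w\|_1\le R:=L\epsilon\sqrt P$ on $\mathcal W$.

**An estimator for all ranks.** Fix $x$. Order the indices by decreasing $f_i(x)$, breaking ties by index. Let $I_m(S)$ be the indicator vector of the first $\min\{m,|S|\}$ elements of $S$.

Draw $s\in\{0,\dots,L-1\}$ with probability $\pi_s=2^s/(2^L-1)$. Form $S$ by retaining each index independently with probability $2^{-s}$, and query its elements at $x$. This costs at most $L$ queries in expectation. Split $S$ into $S'$ and $S''$ by fair coins. With $m=\lfloor j/2^s\rfloor$, put
$$Z_j=\frac{2^s}{\pi_s\sqrt j}\Big(I_m(S)-I_{\lfloor m/2\rfloor}(S')-I_{\lfloor m/2\rfloor}(S'')\Big).$$
Each of $S'$ and $S''$ retains indices with probability $2^{-s-1}$, and $\lfloor j/2^L\rfloor=0$. The expectation therefore telescopes over $s$, giving
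$$\mathbb EZ_j=I_j([N])/\sqrt j.$$

To bound the second moment, append dummy elements to $S$, ranked last, and split them too. Let $Y_m$ be the number of the first $m$ elements in $S'$ minus the number in $S''$. Then $Y$ is a simple random walk.

The vector in parentheses vanishes if $m=0$, and otherwise has $\ell_1$ norm at most $|Y_m|+1$. Hoeffding's inequality and a union bound give
$$\mathbb E\max_{1\le m\le N}\frac{(|Y_m|+1)^2}m=O(L).$$
Since $j\ge2^sm$,
$$\mathbb E\max_j\|Z_j\|_1^2\le\sum_s\frac{2^s}{\pi_s}\,O(L)=O(NL^2).$$

Consequently,
$$G_x=\sum_{j,i}w_jZ_{j,i}\nabla f_i(x),\qquad G_w=\big(\langle Z_j,f(x)\rangle\big)_j$$
are unbiased estimates of partial subgradients in (21). They use only the queried losses, and they satisfy
$$\mathbb E\|G_x\|^2=O(R^2NL^2),\qquad\mathbb E\|G_w\|_\infty^2=O(NL^2).$$

**Optimization.** We use stochastic saddle-point mirror descent [13, Section 3]. Consider a convex-concave function on the product of the Euclidean unit ball and a compact convex subset of the $\ell_1$ ball of radius $R$ in $\mathbb R^N$. Given unbiased estimates with $\mathbb E\|G_x\|^2\le C_x^2$ and $\mathbb E\|G_w\|_\infty^2\le C_w^2$, its expected duality gap after $T$ steps is
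$$O\big((C_x+RC_w\sqrt{\log N})/\sqrt T\big).$$

In our case this is $O(\epsilon\sqrt{NPL^5/T})$. It is at most $\epsilon/12$ for some $T=O(NPL^5)$. Rounding $T$ is harmless, since (20) with $k=N$ gives $NP\ge1$. Stop the algorithm if it exceeds $6TL$ queries. Two applications of Markov's inequality give success probability at least $2/3$. ∎

### A.6 Proof of Theorem 3

Minimizing a single convex 1-Lipschitz function on the unit ball to accuracy $\epsilon$, with probability $2/3$, needs $\Omega(\epsilon^{-2})$ queries in sufficiently high dimension [14, 2]. Take all losses equal to such a function, shifted and scaled into $[0,1]$. This gives $Q=\Omega(\epsilon^{-2})$. The other term comes from the following lemma.

**Lemma 4.** *Let $2\le m\le n$ be integers and $0<\phi\le1$. Consider an objective of $n$ nonnegative losses that vanishes when all the losses vanish, and is at least $\frac\phi m\sum_{i\in S}f_i$ for every $S$ with $|S|\le m$. Let $T$ be an integer with*
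$$1\le T\le\min\Big\{\frac m2,\ \frac\phi{64\epsilon\sqrt m}\Big\}.$$
*Then finding an $\epsilon$-minimizer with probability $2/3$ needs more than $nT/64$ queries. This holds for losses as in Definition 1 that are also convex on $\mathbb R^d$ with $1/\epsilon$-Lipschitz gradients.*

**Proof.** We use $p=\lfloor m/(2T)\rfloor$ chains of $T$ links each, so that $m/4\le pT\le m/2$. Assign to the links $(c,t)$ distinct uniformly random indices in $[n]$. Independently, assign to them distinct uniformly random coordinates in $[d]$. Write $x_{c,t}$ for the coordinate of link $(c,t)$, and put
$$x_{c,0}=\frac1{\sqrt m},\qquad\nu=\frac1{8T\sqrt m}.$$

Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/(2\nu)$ for $0\le s\le\nu$, and $s-\nu/2$ for $s\ge\nu$. The loss of link $(c,t)$ is
$$g_{c,t}(x)=\tfrac12\,\psi(x_{c,t-1}-x_{c,t}-2\nu).$$
All other losses are zero. These functions are convex, 1-Lipschitz and $[0,1]$-valued on $X$. Their gradients are Lipschitz with constant $1/\nu\le1/\epsilon$. They all vanish at the point of $X$ whose assigned coordinates equal $1/\sqrt m$ and whose other coordinates are zero. The optimal value is therefore zero.

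*A truncated oracle.* Fix an algorithm that makes at most $q\le nT/64$ queries, and fix its random seed. Run it against the following oracle. A link becomes *revealed* when its index is queried after all earlier links of its chain have been revealed. Queries to revealed links, including the revealing query, are answered truthfully. All other queries receive value zero and gradient zero.

Condition on the assigned indices and on the coordinates revealed so far. The coordinate of any unrevealed link is then uniform on at least $d-m$ possibilities. A point of $X$ has at most $\nu^{-2}$ coordinates of magnitude above $\nu$.

Let $\mathcal E$ be the event that every query point and the output have magnitude at most $\nu$ on all coordinates of links unrevealed at that time. A union bound gives
$$\Pr(\mathcal E^c)\le\frac{(q+1)m}{\nu^2(d-m)}<\frac1{12}$$
for large $d$. On $\mathcal E$, the true oracle gives the same answers as the truncated one. Indeed, a queried link that stays unrevealed depends on two unrevealed coordinates, so its value and gradient vanish.

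*Progress along a chain.* Fix a link $(c,t)$. Condition on all coordinates, on the indices of the other chains, and on the indices of the earlier links of chain $c$. The index of $(c,t)$ is then uniform on at least $n/2$ values, and the truncated run does not depend on it until the link is revealed.

Define its waiting time as the number of queries from the revelation of its predecessor, or from the start if $t=1$, to its own revelation. This time is at most $s$ with probability at most $2s/n$.

If the whole chain is revealed, at least $T/2$ of its waiting times are at most $2q/T$. The expected number of such waiting times is at most $4q/n$. So the chain is completed with probability at most $8q/(nT)\le1/8$. By Markov's inequality, at least $p/2$ chains are incomplete with probability at least $3/4$.

*The error.* On $\mathcal E$, every incomplete chain satisfies, at the output $x$,
$$\sum_tg_{c,t}(x)\ge\frac12\Big(\frac1{\sqrt m}-x_{c,T}-3\nu T\Big)\ge\frac1{4\sqrt m}.$$
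With probability greater than $2/3$, the objective at the output is therefore at least
$$\frac\phi m\cdot\frac p2\cdot\frac1{4\sqrt m}\ge\frac\phi{32T\sqrt m}\ge2\epsilon.$$
Averaging over the seed shows that some fixed instance defeats the algorithm. ∎

**Choice of parameters.** Fix $k$ with $z:=\varphi(k)/(256\epsilon)\ge1$. We show that
$$Q=\Omega\big(N\min\{z^{2/3},\ z/\sqrt k,\ z^2/k\}\big).$$
If $2z^{2/3}>N$, then $Nz^{2/3}\le2z^{4/3}\le2\epsilon^{-2}$, and the classical bound suffices. Assume now that $2z^{2/3}\le N$.

Let $m$ be the integer nearest to $k$ in the interval $[\lceil2z^{2/3}\rceil,\lceil2z^2\rceil]$. Then $2\le m\le N$ and $2z^{2/3}\le m\le3z^2$.

For any $j$ indices, $U$ contains a vector with weight $\varphi(j)/j$ on each of them. To see this, permute a maximizer in the definition of $\varphi(j)$ and average over the permutations of those indices. There are two cases.

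- If $m\ge k$, the hypothesis of Lemma 4 on the objective holds with $n=N$ and $\phi=\varphi(k)$.
- If $m<k$, form $n=\lfloor N/t\rfloor$ blocks of $t=\lfloor k/m\rfloor$ identical losses, and set the remaining losses to zero. Then $n\ge m$ and $n\ge Nm/(2k)$. Any $m$ blocks can each receive weight $t\varphi(k)/k\ge\varphi(k)/(2m)$. The hypothesis holds with $\phi=\varphi(k)/2$.

In both cases $\phi\ge128\epsilon z$. Take $T=\lceil z/(4\sqrt m)\rceil$. Since $m\ge2z^{2/3}$, we have $T\le\lceil m/11\rceil\le m/2$. Since $m\le3z^2$, we have $T\le2z/\sqrt m\le\phi/(64\epsilon\sqrt m)$.

Lemma 4 now gives $Q\ge nz/(256\sqrt m)$. This is $\Omega(Nz^{2/3})$ if $m>k$, it is $\Omega(Nz/\sqrt k)$ if $m=k$, and it is $\Omega(Nz^2/k)$ if $m<k$. Maximizing over $k$ completes the proof. ∎

### A.7 Proof of Theorem 5

**Lower bound.** Lemma 4 uses losses with $1/\epsilon$-Lipschitz gradients. The case $2z^{2/3}>N$ in Appendix A.6 cannot occur when $N\ge\epsilon^{-2/3}$. The same argument therefore gives $\Omega(NP(256\epsilon))$.

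**Upper bound.** Theorem 2 covers the case $P(\epsilon/2)<1$. For the other case, we sharpen Lemma 2, using its notation.

The affine function $u_i+\langle g_i,\cdot-x\rangle$ lies below $f_i$ on $\mathbb R^d$. The difference is nonnegative and $1/\epsilon$-smooth, and its value at $x$ is $h_i$. Hence
$$\|\nabla f_i(x)-g_i\|^2\le2h_i/\epsilon\le2Ah_i.$$

For a row with $h_i\le\tau_l$, the bound $\tau_l\ge1/A$ gives
$$e^{h_i/\tau_l}-1\le2\sqrt{h_i/\tau_l}\le2\sqrt{Ah_i}.$$
Apply (7) to these rows, and treat the other rows as in Appendix A.1. This yields
$$p_i^i-p_i\le2p_i\sqrt{Ah_i}+\sqrt{2L\lambda\gamma_i}.$$
Convexity gives $p_ih_i\le\gamma_i$. The first inequality in (12) then implies
$$\|g^+-g\|^2\le C(Ap_i+L\lambda)\gamma_i$$
for an absolute constant $C\ge1$.

Choose $a=1/(3C(A/\lambda+LN))$ and $s=a/q_i$. Then $sp_i\le3a$ and $s\le3Na\le1$. By (11), $D^+-D\ge s\gamma_i/2$. By (9), the expected progress is at least $a\Gamma/(2\Lambda)$. So (13) holds with $n=O(\Lambda(LN+A/\lambda))$.

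Since $N\ge\epsilon^{-2/3}$, inequality (8) with $k=N$ gives $K\ge1/(\epsilon\sqrt N)$. Thus
$$\frac A\lambda\le2A^2\theta^2=\frac1{2\epsilon^2K^2}\le N.$$
Each local step now costs $\tilde O(\Lambda N)$ expected queries, and Lemma 3 costs $\tilde O(\Lambda NK)$. The proof of Theorem 1 is otherwise unchanged. Since $K\le P(\epsilon/2)$ in this case, Markov's inequality gives the claimed bound. ∎
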